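# Sharp Risk Bounds for Distributional Regression in Kolmogorov Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a conditional distribution function whose section at every threshold obeys a structural constraint. Known risk bounds for this model reproduce the rates of mean regression, but they use the same threshold at all covariate values. Conditional quantiles and prediction intervals use thresholds that vary with the covariate, so we consider the Kolmogorov distance at each covariate value. Over Besov balls $B^s_{p,q}$ in dimension $d$ with $s>d/p$, we find the minimax exponent and a new phase transition: the rate of mean regression is attainable if and only if $s/d>1/p+1/\sqrt p$. For finite $p$, every estimator that fits the thresholds separately is suboptimal by a power of $n$. Piecewise linear trend filtering lies exactly on the transition. For hierarchical composition models the curse of dimensionality returns, and we obtain the exact exponent for Lipschitz components. The upper bounds come from one construction, which chains over local quantiles of the response.

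## 1 Introduction

A fitted conditional distribution is typically used by reading off quantiles, prediction intervals, or the probability of exceeding a case-specific level. In each of these uses, the point at which the distribution function is evaluated depends on the covariate.

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d., with $x_i$ uniform on $\mathcal X=[0,1]^d$ and $y_i\in\mathbb R$. Write $F^*(t\mid x)=\mathbb P(y_i\le t\mid x_i=x)$. Following Madrid Padilla, Madrid Padilla and Chatterjee [16], we assume only that
$$F^*(t\mid\cdot)\in K\qquad\text{for all }t\in\mathbb R,$$
where $K$ is a given class of functions. No density and no regularity in $t$ are required.

The estimator of [16] regresses the indicators $1_{\{y_i\le t\}}$ on the covariates, one threshold at a time. For isotonic regression, trend filtering and ReLU networks, its mean squared error (MSE) at the worst threshold has the rate of mean regression, up to logarithms. In the first two cases, the same holds for the continuous ranked probability score (CRPS).

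Neither guarantee controls the error at a threshold that varies with $x$. For that purpose the supremum must be placed inside the average:
$$\mathrm{KS}^2(\widehat F,F^*)=\int_{\mathcal X}\sup_{t\in\mathbb R}\big(\widehat F(t\mid x)-F^*(t\mid x)\big)^2\,dx .$$
This loss dominates the worst-case MSE and, for bounded responses, a multiple of the CRPS. It also controls conditional coverage. Indeed, if $F^*(\cdot\mid x)$ is continuous and $\widehat q_a(x)$ is the $a$-quantile of $\widehat F(\cdot\mid x)$, then $|F^*(\widehat q_a(x)\mid x)-a|\le\sup_t|\widehat F(t\mid x)-F^*(t\mid x)|$ for all $a\in(0,1)$.

We ask when distributional regression is as easy as mean regression under this loss, and whether fitting the thresholds separately is the right method.

### 1.1 Summary of Results

**General Upper Bound.** We reduce the problem to a sequence of ordinary intensity estimation problems, one for each spatial scale (Theorem 1). The class $K$ need not be convex.

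**A New Phase Transition.** For a Besov ball, put $\sigma=s/d$ and $\gamma=\sigma-1/p>0$. The minimax exponent is that of mean regression with $\sigma$ replaced by $\min\{\sigma,\gamma(1+\gamma)\}$ (Theorem 3). Off the critical line, the upper and lower bounds match up to constants.

**Suboptimality of Separate Fits.** No estimator that treats thresholds separately can improve on the rate with $\sigma$ replaced by $\gamma$ (Theorems 2 and 3). Thresholds must be pooled even though no smoothness in $t$ is assumed.

**Hierarchical Composition Models.** The dimension-free rate of [16] does not extend to Kolmogorov distance, or even to the calibration of the conditional median (Theorem 4). For compositions of $M$-variate Lipschitz functions, the minimax rate is $n^{-2/\kappa}$ up to a logarithmic factor, where $\kappa=d+1+1/(d-M+1)$.

The table gives examples, with logarithms omitted.

| Constraint | Mean regression | Minimax $\mathrm{KS}^2$ | Lower bound for separate fits |
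|---|---|---|---|
| Isotonic, or bounded variation | $n^{-2/3}$ | $1$ | $1$ |
| Sobolev $H^1[0,1]$ | $n^{-2/3}$ | $n^{-3/5}$ | $n^{-1/2}$ |
| Trend filtering, $r\ge2$ | $n^{-2r/(2r+1)}$ | $n^{-2r/(2r+1)}$ | $n^{-(2r-2)/(2r-1)}$ |
| Lipschitz compositions | $n^{-2/(M+2)}$ | $n^{-2/\kappa}$ | $n^{-2/(d+2)}$ |

### 1.2 Other Related Work

Regression on threshold indicators goes back to Foresi and Peracchi [7]; see also [1, 9]. Ren et al. [20] extend the theory of [16] to general responses, again with the supremum outside the average. Minimax rates equal to those of mean regression are known for the CRPS [19] and the energy score [14]. Results for stronger losses, such as the Fourier scores of [14] or total variation [15], assume regularity of a conditional density.

Under Hölder conditions in $x$, rates that are uniform in both $x$ and $t$ are available for kernel estimators [8] and isotonic estimators [17]. These conditions correspond to $p=\infty$, where the phenomena described here do not occur. Consistency in the loss $\mathrm{KS}^2$ is used as a hypothesis for conditional validity in conformal prediction [10]; see also [2]. We are not aware of minimax results for this loss over spatially inhomogeneous or compositional classes.

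Our transition differs from the classical elbow for $L_u$ losses [6], which is absent for squared error when $s>d/p$. That elbow does enter our proof. Lemma 2 is a Poisson version of the thresholding bounds in [4, 6], and Lemma 3 uses test sets in the manner of Yatracos [22]. The multiscale decomposition is inspired by chaining with brackets [18]. Juditsky et al. [11] showed that sup-norm rates for composite regression functions depend on the ambient dimension. Here such dependence appears in a loss that averages over the covariate.

## 2 Notation

We write $|A|$ for Lebesgue measure, $x^{(j)}$ for the $j$th coordinate of $x$, and $[k]=\{1,\dots,k\}$. Dyadic cubes of level $j$ are closed and have side $2^{-j}$. We let $Q_j(x)$ be the one containing $x$, ignoring the null set of ties, and $Q^+$ be the parent of $Q$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and the parameters of $K$. The sample size is assumed large enough.

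Every class $K$ consists of measurable functions $\mathcal X\to[0,1]$ and contains the constants $0$ and $1$. Let $\mathcal M(K)$ be the set of conditional distribution functions with all sections in $K$. Define
$$R_n(K)=\inf_{\widehat F}\sup_{F^*\in\mathcal M(K)}\mathbb E\,\mathrm{KS}^2(\widehat F,F^*),\qquad \mathrm{Cal}_n(K)=\inf_{\widehat q}\sup_{F^*}\mathbb E\int_{\mathcal X}\big(F^*(\widehat q(x)\mid x)-\tfrac12\big)^2dx .$$
The second supremum is over members of $\mathcal M(K)$ that are continuous in $t$.

An estimator is *thresholdwise* if $\widehat F(t\mid\cdot)$ is a function of $t$ and $\{(x_i,1_{\{y_i\le t\}})\}_{i\le n}$. We let $R_n^{\mathrm{sep}}(K)$ be the minimax risk among such estimators. They include the constrained and penalized fits of [16], before the optional rearrangement step.

### 2.1 Outline

Sections 3.1 and 3.2 give general upper and lower bounds. Section 3.3 treats convex constraints, and Section 3.4 treats composition models. Section 4 lists what remains open. All proofs are in the Appendix.

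## 3 Theory

### 3.1 General Upper Bound

Increments of a distribution function are nonnegative, and a smooth nonnegative function cannot greatly exceed its local average. Our general bound uses only this property.

**Assumption 1.** There are $\alpha,C_0>0$ such that, for all $f\le g$ in $K$ and every dyadic cube $Q$ of side $\rho$,
$$\sup_Q\,(g-f)\le C_0\Big(\frac1{|Q|}\int_Q(g-f)+\rho^\alpha\Big).$$

Put $C_1=2^{1+\alpha}C_0$. Let $Z$ be the set of rescaled increments
$$h(x)=\rho^{-\alpha}(g-f)(a+\rho x),\qquad x\in\mathcal X,\tag{1}$$
where $f\le g$ belong to $K$, the cube $a+\rho\mathcal X$ is dyadic, and $h\le C_1$. Consider estimating $h\in Z$ from a Poisson process on $\mathcal X$ with intensity $Nh$. Define
$$\Psi(N,m)^2=\inf_{\widehat h,\ \lambda\ge0}\Big\{\lambda+m\sup_{h\in Z}\mathbb E\int_{\mathcal X}\big((\widehat h-h)^2-\lambda\big)_+\Big\}.\tag{2}$$
For $m=1$ this is the usual minimax MSE. In general it measures the squared error on the worst fraction $1/m$ of the domain.

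Set
$$\gamma=\alpha/d,\qquad m_j=2^{j\alpha},\qquad N_j=\tfrac n4\,m_j^{-1-1/\gamma}.$$
Let $J$ be the largest $j$ with $N_j\ge C_2\log n$, where $C_2$ is a large absolute constant. The estimator has three steps.

1. **Local grids.** Use the first $\lfloor n/2\rfloor$ observations. Set $T_{\mathcal X}=\{-\infty\}$. For a cube $Q$ of level $j\in[J]$ containing $n_Q$ of these observations, let $k_j=\lceil 2m_j\rceil$. Form $T_Q$ by adding to $T_{Q^+}$ the responses in $Q$ whose ranks are multiples of $\lfloor n_Q/(2k_j)\rfloor$. Let $\pi_Q(t)=\max\{v\in T_Q:v\le t\}$.

2. **Increments.** Retain a Poisson$(n/4)$ number of the remaining observations. For $v\in T_Q\setminus T_{Q^+}$, take the covariates of those that fall in $Q\times(\pi_{Q^+}(v),v]$ and rescale $Q$ to $\mathcal X$. Apply a near-optimal estimator for $\Psi(N_j,m_j)$, divide the result by $m_j$, and map it back to $Q$. Call this $\widehat g_{Q,v}$. For $v\in T_{Q^+}$, set $\widehat g_{Q,v}=0$.

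3. **Summation.** Compute $\sum_{j=1}^J\widehat g_{Q_j(x),\,\pi_{Q_j(x)}(t)}(x)$. Take its running maximum in $t$, truncate to $[0,1]$, and set it to $1$ for $t\ge\max T_{Q_J(x)}$. The result is $\widehat F(t\mid x)$.

If a step has too few observations to be carried out, return a fixed distribution function.

**Theorem 1.** *Under Assumption 1,*
$$\sqrt{R_n(K)}\lesssim\sum_{j=1}^J\frac{\Psi(N_j,m_j)}{m_j}+\Big(\frac{\log n}{n}\Big)^{\gamma/(1+\gamma)}.$$

The gain over separate fits comes from the variance. At level $j$ there are about $m_j$ increments to control at each point, but each is the mean of an indicator whose variance is only $O(1/m_j)$.

### 3.2 General Lower Bounds

Call a sequence $f_1\le\dots\le f_L$ *admissible* if $K$ contains all convex combinations of consecutive terms of $0,f_1,\dots,f_L,1$. Placing these functions at equally spaced thresholds in $[0,1]$ and interpolating linearly gives a member of $\mathcal M(K)$. All our lower bounds use such members, so they hold for continuous responses in $[0,1]$.

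The hard instances raise the distribution function on one small cube at a time.

**Definition 1.** A *sweep of mesh* $\rho$ is a sequence of functions
$$0\le\Phi_1\le\Phi_1'\le\dots\le\Phi_L\le\Phi_L'\le1,\qquad L\ge(4\rho)^{-d},$$
with two properties. First, $\Phi'_\ell-\Phi_\ell$ vanishes outside a dyadic cube of side $\rho$, and these cubes are distinct. Second, it equals $1$ on a subcube of side $4^{-d}\rho$, called the *core*.

The class $K$ *has sweeps of order* $\alpha\ge0$ if there is $c\in(0,1/2]$ such that, for every small dyadic $\rho$, some sweep of mesh $\rho$ becomes admissible under the map $\Phi\mapsto(1-w)/2+w\Phi$ with $w=c\rho^\alpha$.

**Theorem 2.** *If $K$ has sweeps of order $\alpha$, then*
$$R_n^{\mathrm{sep}}(K)\gtrsim n^{-2\alpha/(2\alpha+d)},\qquad \min\{R_n(K),\mathrm{Cal}_n(K)\}\gtrsim n^{-2\alpha/(\alpha+d)}.$$

The sharp lower bounds below stack many sweeps and hide a much smaller perturbation inside each step.

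### 3.3 Risk Bounds for Convex Constraints

#### 3.3.1 Besov Balls

Let $1\le p,q\le\infty$, $s>d/p$ and $D=\lfloor s\rfloor+1$. Let $\omega(f,\cdot)$ be the $D$th modulus of smoothness of $f$ in $L_p(\mathcal X)$, and set
$$|f|_{s,p,q}=\big\|z^{-s}\omega(f,z)\big\|_{L_q((0,\infty),\,dz/z)}.$$
For $V>0$, let $B^s_{p,q}(V)$ be the set of continuous $f:\mathcal X\to[0,1]$ with $|f|_{s,p,q}\le V$. The following is our main result.

**Theorem 3.** *Let $K=B^s_{p,q}(V)$, $\sigma=s/d$, $\gamma=\sigma-1/p$ and $\bar\sigma=\gamma(1+\gamma)$.*

*(i) If $\sigma>1/p+1/\sqrt p$, that is, $\bar\sigma>\sigma$, then*
$$R_n(K)\asymp n^{-2\sigma/(2\sigma+1)}.$$

*(ii) If $\sigma<1/p+1/\sqrt p$, that is, $\bar\sigma<\sigma$, then*
$$R_n(K)\asymp\Big(\frac{\log n}{n}\Big)^{2\bar\sigma/(2\bar\sigma+1)}.$$

*(iii) If $\sigma=1/p+1/\sqrt p$, then*
$$\Big(\frac{\log n}{n}\Big)^{2\sigma/(2\sigma+1)}\lesssim R_n(K)\lesssim\Big(\frac{\log n}{n}\Big)^{2\sigma/(2\sigma+1)}\log^2n .$$

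*In all three cases, $R_n^{\mathrm{sep}}(K)\gtrsim n^{-2\gamma/(2\gamma+1)}$.*

In case (i), the entire conditional distribution is estimated at the rate of a single regression function, with no logarithmic loss. In the other two cases this is impossible. For finite $p$ we have $\gamma<\min\{\sigma,\bar\sigma\}$, so thresholdwise estimators lose a power of $n$ on both sides of the transition.

#### 3.3.2 Trend Filtering and Isotonic Regression

Let $d=1$. For an integer $r\ge1$, let $K_r(V)$ be the set of $f:[0,1]\to[0,1]$ whose $(r-1)$th weak derivative has total variation at most $V$, with $f$ continuous if $r\ge2$. This is the continuous version of the trend filtering constraint in [16].

**Corollary 1.** *For every $V>0$ the following hold.*

*(i) If $r\ge3$, then $R_n(K_r(V))\asymp n^{-2r/(2r+1)}$.*

*(ii) If $r=2$, then $(\log n/n)^{4/5}\lesssim R_n(K_2(V))\lesssim(\log n/n)^{4/5}\log^2n$.*

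*(iii) If $r\ge2$, then $R_n^{\mathrm{sep}}(K_r(V))\gtrsim n^{-(2r-2)/(2r-1)}$.*

*(iv) If $K$ is $K_1(V)$ or the class of nondecreasing functions, then $R_n(K)\asymp\mathrm{Cal}_n(K)\asymp1$.*

Thus the exponent proved in [16] extends to Kolmogorov distance exactly when $r\ge2$, and attaining it requires an estimator that is not thresholdwise. Part (iv) is elementary. It shows that uniform results such as those of [17] need an assumption beyond stochastic ordering.

### 3.4 Hierarchical Composition Models

Fix $\beta\ge1$ and $2\le M<d$. Let $\mathcal H_\beta$ be the set of functions $\mathcal X\to[0,1]$ computed by a tree of depth at most $l$. The leaves are coordinates of $x$, and the nodes are functions $\mathbb R^M\to\mathbb R$ with $\beta$-Hölder norm at most $B$. For $\beta=1$, the nodes are bounded and Lipschitz.

This is the model of Kohler and Langer [12]. Under it, [16, Corollary 4] bounds the worst-case MSE of ReLU networks by $n^{-2\beta/(2\beta+M)}\log^4n$, whose exponent does not involve $d$.

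**Theorem 4.** *Suppose that $l$ and $B$ are large enough in terms of $d$ and $\beta$.*

*(i) With $\kappa=d+1+\frac1{d-M+1}$,*
$$n^{-2/\kappa}\lesssim R_n(\mathcal H_1)\lesssim\Big(\frac{\log n}{n}\Big)^{2/\kappa}.$$
*Moreover, $R_n^{\mathrm{sep}}(\mathcal H_1)\gtrsim n^{-2/(d+2)}$ and $\mathrm{Cal}_n(\mathcal H_1)\gtrsim n^{-2/(d+1)}$.*

*(ii) For every $\beta\ge1$,*
$$n^{-4\beta/(2\beta+d)}\lesssim R_n(\mathcal H_\beta)\lesssim n^{-2\beta/(2\beta+d)},$$
*and the lower bound also holds for $\mathrm{Cal}_n(\mathcal H_\beta)$.*

A depth of order $\log d$ suffices. For unstructured Lipschitz functions the rate is $n^{-2/(d+2)}$. Since $\kappa>d+1$, compositional structure saves less than one dimension in part (i), compared with $d-M$ dimensions for the worst-case MSE. The bounds on $\mathrm{Cal}_n$ show that dependence on $d$ already arises for a single conditional quantile.

## 4 Conclusion

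Once the threshold may depend on the covariate, the rate of mean regression over $K$ no longer determines the difficulty of distributional regression. It also matters how a monotone family of functions can move through $K$. This produces a phase transition for Besov balls and restores the ambient dimension for composition models.

We have not determined the logarithmic factors in Theorems 3(iii) and 4(i). For compositions with $\beta>1$, we have the exponent only within a factor of two. Our estimators use the parameters of the class and the uniform design; adaptation and unknown designs are not treated.

## Appendix A: Proofs

Lemmas 1–5 are stated and proved in Section A.6. The inequalities of Le Cam, Pinsker and Fano are used in their standard forms [21, Chapter 2].

### A.1 Proof of Theorem 1

**The grids.** Fix a cube $Q$ of level $j\in[J]$, and let $F_Q$ be the distribution function of $y$ given $x\in Q$. Represent the first-stage responses in $Q$ as $F_Q^{-1}(U_i)$ with independent uniform $U_i$. Divide $[0,1]$ into $k_j$ equal bins.

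The number of $U_i$ in a bin is binomial with mean $\mu=\lfloor n/2\rfloor|Q|/k_j\ge N_j/3$. There are $O(n)$ bins over all cubes and levels. By Chernoff's bound, with probability $1-O(n^{-2})$ every count lies between $3/4$ and $3/2$ times its mean. We work on this event.

Each bin then contains at least $n_Q/(2k_j)$ consecutive ranks, and so it contains a selected point. At most $4k_j\le12m_j$ points are selected. For $a<a'$, the open interval $(F_Q^{-1}(a),F_Q^{-1}(a'))$ has $F_Q$-mass at most $a'-a$. The analogous bounds hold for the two unbounded intervals. Hence every component of $\mathbb R\setminus T_Q$ has mass at most $2/k_j\le1/m_j$. This also holds trivially at level $0$.

Set $F^*(-\infty\mid\cdot)=0$. Assumption 1 now gives, for $Q$ of any level $0\le j\le J$,
$$0\le F^*(t\mid x)-F^*(\pi_Q(t)\mid x)\le 2C_0/m_j,\qquad x\in Q,\ t\in\mathbb R.\tag{3}$$

**The increments.** Condition on the grids. The probability that the Poisson sample size exceeds the available data is $e^{-cn}$. Since the loss is bounded, we may suppose that the data suffice.

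For $v\in T_Q$, let $g_{Q,v}=F^*(v\mid\cdot)-F^*(\pi_{Q^+}(v)\mid\cdot)$. By (3) applied to $Q^+$, we have $g_{Q,v}\le C_1/m_j$ on $Q$. The function $m_jg_{Q,v}$, rescaled to $\mathcal X$, is therefore some $h\in Z$. The rescaled covariates in Step 2 form a Poisson process with intensity $\frac n42^{-jd}m_j^{-1}h=N_jh$.

For any real numbers $a_v$ and any $\lambda\ge0$, we have $\max_va_v^2\le\lambda+\sum_v(a_v^2-\lambda)_+$. This inequality requires no independence between the increments. Use it on each cube, with a pair $(\widehat h,\lambda)$ that attains the infimum in (2) within $n^{-2}$. Writing $E_j(x)=\max_v|\widehat g_{Q_j(x),v}(x)-g_{Q_j(x),v}(x)|$, we get
$$\mathbb E\int_{\mathcal X}E_j^2\le12\,m_j^{-2}\big(\Psi(N_j,m_j)^2+n^{-2}\big).$$

**Summation.** The grids are nested, so $\pi_{Q^+}\circ\pi_Q=\pi_{Q^+}$. It follows that
$$\sum_{j=1}^Jg_{Q_j(x),\,\pi_{Q_j(x)}(t)}(x)=F^*(\pi_{Q_J(x)}(t)\mid x).$$
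By (3), the sum in Step 3 is within $\sum_jE_j(x)+2C_0/m_J$ of $F^*(t\mid x)$ for every $t$. Running maxima and truncation preserve this bound, because $F^*(\cdot\mid x)$ is nondecreasing with values in $[0,1]$. So does the last modification, as can be seen by letting $t\to\infty$ in (3).

Finally, $1/m_J\lesssim(\log n/n)^{\gamma/(1+\gamma)}$ by the definition of $J$. Minkowski's inequality gives the result, since the exceptional events contribute $O(1/n)$ to the root risk. ∎

### A.2 Proof of Theorem 2

Let $f_\ell,f'_\ell$ be the images of $\Phi_\ell,\Phi'_\ell$ under the map in Definition 1. They take values in $[1/4,3/4]$. On the $\ell$th core they equal $(1-w)/2$ and $(1+w)/2$, respectively.

Draw $\xi_\ell$ independently and uniformly from $\{f_\ell,f_\ell'\}$. Let $F^*$ correspond to the admissible sequence $f_1,\xi_1,f_1',\dots,f_L,\xi_L,f_L'$. Let $t_\ell$ be the threshold at which $\xi_\ell$ is placed, and fix $x$ in the $\ell$th core.

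Comparing $\widehat F(t_\ell\mid x)$ with $1/2$ gives a test for $\xi_\ell$. Whenever this test errs, $|\widehat F(t_\ell\mid x)-F^*(t_\ell\mid x)|\ge w/2$. Similarly, a median estimator gives the test that declares $\xi_\ell=f_\ell$ if and only if $\widehat q(x)>t_\ell$. Whenever that test errs, monotonicity gives $|F^*(\widehat q(x)\mid x)-1/2|\ge w/2$.

The cores have total volume at least $c$. Hence the relevant risk is at least $cw^2$ whenever all available tests have error probability at least $1/4$.

With the other variables $\xi_k$ fixed, changing $\xi_\ell$ changes the law of the sample by at most $nw\rho^d$ in total variation. Choose $\rho\asymp n^{-1/(\alpha+d)}$ so that this is at most $1/2$. This proves the bounds on $R_n$ and $\mathrm{Cal}_n$.

A thresholdwise estimator at $t_\ell$ sees only a binary regression with mean $\xi_\ell$. The Kullback–Leibler divergence between its two possible laws is at most $6nw^2\rho^d$. Choose $\rho\asymp n^{-1/(2\alpha+d)}$ so that this is at most $1/2$, and apply Pinsker's inequality. ∎

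### A.3 Proof of Theorem 3

Put $\alpha=s-d/p$, so that $\gamma=\alpha/d$.

**Upper bounds.** Let $h$ have the form (1), without the restriction $h\le C_1$. A change of variables gives
$$\omega(h,z)\le\rho^{-\alpha-d/p}\,\omega(g-f,\rho z)\le CVz^s .$$
By Whitney's theorem and the embedding of $B^s_{p,\infty}$ in $L_\infty$ [3, Chapter 3], there is a polynomial $P$ of bounded degree with $\|h-P\|_\infty\le C|h|_{s,p,\infty}\le CV$. All norms on such polynomials are equivalent, so $\|h\|_\infty\le C(\|h\|_1+V)$. Since $h\ge0$, this is Assumption 1. The same bound on $\omega$ shows that $Z$ satisfies the hypothesis of Lemma 2.

Suppose that $p<\infty$. By Lemma 2(a) and (b), the first hypothesis of Lemma 4 holds with $b=p\sigma=p\gamma+1$ and $u=u^*=2b+p$. For these values,
$$\theta=\frac1\gamma-p\gamma,\qquad b+\theta=1+\frac1\gamma,\qquad \kappa=2+\frac1{\gamma(1+\gamma)} .$$
We have $\theta>0$ in case (ii) and $\theta=0$ in case (iii). Lemma 4 gives both upper bounds.

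In case (i), $\theta<0$. Lemma 2(c) bounds the $j$th term in Theorem 1 by
$$C\,n^{-\sigma/(2\sigma+1)}\;m_j^{-1+1/u+(1+1/\gamma)\sigma/(2\sigma+1)} .$$
The exponent of $m_j$ tends to $\theta/u^*<0$ as $u\uparrow u^*$. For $u$ close to $u^*$, the sum over $j$ is therefore $O(n^{-\sigma/(2\sigma+1)})$. The remainder in Theorem 1 is smaller, because
$$\frac{\gamma}{1+\gamma}>\frac{\bar\sigma}{2\bar\sigma+1}>\frac{\sigma}{2\sigma+1}.$$
If $p=\infty$, use the inclusion $K\subset B^s_{p',q}(V)$ with $p'$ finite and large.

**Plateau functions.** For a cube $Q$ of side $\delta$ and an integer $b\ge4$, let $\phi_{Q,b}$ be a smooth function with the following properties:

- it takes values in $[0,1]$ and is supported in $Q$;
- it equals $1$ on the concentric cube of side $(1-2/b)\delta$;
- its derivatives of order $k\le D$ are $O((b/\delta)^k)$.

For each $b$, we take all these functions to be translates and dilates of a single one. Then $\omega(\phi_{Q,b},z)\le C\delta^{d/p}\min\{1,bz/\delta\}^D$, and consequently
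$$|\phi_{Q,b}|_{s,p,q}\le Cb^s\delta^{-\alpha}.\tag{4}$$

**A sweep of small norm.** Filling the cubes one after another would leave a long interface and a large norm. We avoid this by merging completed cubes into larger plateaus.

Given a dyadic $\rho$, put $b_i=2^{i+2}$, $\rho_0=\rho$ and $\rho_i=b_i\rho_{i-1}$. Let $I$ be the largest index with $\rho_I\le1$. Generation $I$ consists of all dyadic cubes of side $\rho_I$; there are fewer than $b_{I+1}^d$ of them. A cube of generation $i\ge1$ splits into $b_i^d$ equal cubes. Its children, which belong to generation $i-1$, are those that do not touch its boundary. For $Q$ of generation $i$, put $\phi_Q=\phi_{Q,b_i}$. This function equals $1$ on the children of $Q$.

Traverse this forest depth first, marking each cube once all its children have been marked. At each moment, let $\Phi$ be the sum of $\phi_Q$ over the maximal marked cubes. These cubes have disjoint interiors, so $0\le\Phi\le1$. Marking a leaf $Q$ adds $\phi_Q$. Marking any other cube replaces the plateaus of its children by a function that dominates their sum. Thus $\Phi$ is nondecreasing along the traversal.

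The number of leaves is $\rho^{-d}\prod_{i=1}^I(1-2/b_i)^d\ge(2\rho)^{-d}$. The values of $\Phi$ just before and just after the leaves are marked therefore form a sweep. At any moment, the maximal marked cubes of generation $i<I$ are siblings. Hence each generation $i\le I$ contributes at most $b_{i+1}^d$ terms. By (4) and $\rho_i\ge2^{i^2/2}\rho$,
$$|\Phi|_{s,p,q}\le C\sum_{i=0}^Ib_{i+1}^d\,b_i^s\,\rho_i^{-\alpha}\le C\rho^{-\alpha}.\tag{5}$$
Since $K$ is convex, it has sweeps of order $\alpha$. Theorem 2 gives the bound on $R_n^{\mathrm{sep}}$.

**Lower bound in (ii) and (iii).** Let $m=k^d$ for a large integer $k$. Choose a dyadic $\rho$ with $A/m\le\rho^\alpha<2^\alpha A/m$, where $A$ is a large constant. Stack $m$ copies of the sweep, forming the layers
$$f=\frac{i+\Phi_\ell}m,\qquad f'=\frac{i+\Phi'_\ell}m,\qquad 0\le i<m,\quad \ell\in[L],$$
in lexicographic order of $(i,\ell)$. Split the core of each layer into $m$ cubes $S$ of side $\delta=4^{-d}\rho/k$. Set $\epsilon=\delta^\alpha/A$ and, for this layer,
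$$\Xi=\Big\{\tfrac12(f+f')+2\epsilon\,\phi_{S,4}\ :\ S\text{ in the core}\Big\}.$$
By (4) and (5), all these functions have seminorm at most $V$ when $A$ is large. Also,
$$\delta^d\asymp m^{-1-1/\gamma},\qquad\epsilon\asymp m^{-1-\gamma}.$$
In particular $\epsilon\le1/(8m)$ for large $m$, and Lemma 5 applies with $w=1/m$.

The divergence between two members of $\Xi$ is at most $Cnm\epsilon^2\delta^d\asymp nm^{-2-2\gamma-1/\gamma}$. Take $m$ of order $(n/\log n)^{1/(2+2\gamma+1/\gamma)}$, with a large enough constant. The divergence is then at most $\frac14\log m$. If $P_S$ denotes the posterior probability of $S$ in the layer experiment, Fano's inequality gives $\mathbb E(1-\max_SP_S)\ge1/2$.

Let $x$ belong to the concentric cube of $S$ with half its side. Estimating $\xi(x)$ with error less than $\epsilon$ determines whether $S$ was drawn. The probability of failing to do so is therefore at least $\mathbb E\min\{P_S,1-P_S\}$. By symmetry, this quantity is the same for all $S$. Moreover,
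$$\sum_S\min\{P_S,1-P_S\}\ge1-\max_SP_S .$$
The failure probability is thus at least $1/(2m)$. The same point $x$ has this property in each of the $m$ sweeps, and such points have total volume at least $c$. Lemma 5 yields
$$R_n(K)\gtrsim\epsilon^2\asymp(\log n/n)^{2\bar\sigma/(2\bar\sigma+1)} .$$

**Lower bound in (i).** This is the classical hypercube construction. Use the single layer $f=1/4$, $f'=3/4$. Let $\Xi$ consist of the functions $1/2+2\epsilon\sum_Sa_S\phi_{S,4}$, where $a_S\in\{0,1\}$ and $S$ ranges over the dyadic cubes of side $\delta$. Their seminorms are $O(\epsilon\delta^{-s})$.

Take $\delta\asymp n^{-1/(2s+d)}$ and $\epsilon=c\delta^s$ with $c$ small. Changing one $a_S$ then costs divergence at most $1/2$, so every test for $a_S$ errs with probability at least $1/4$. Lemma 5 gives $R_n(K)\gtrsim\epsilon^2$. ∎

### A.4 Proof of Corollary 1

For $r\ge2$ we have $K_r(V)\subset B^r_{1,\infty}(CV)$ [5, Chapter 2, §9]. Here $\sigma=r$, $\gamma=r-1$ and $\bar\sigma=r(r-1)$, so Theorem 3 gives the upper bounds.

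The lower bounds in Section A.3 used only three facts about the seminorm: it vanishes on constants, it satisfies (4), and it is $O(\epsilon\delta^{-s})$ on the final hypercube. All three hold for $\|f^{(r)}\|_1$, with $s=r$ and $p=1$. This proves (i)–(iii).

For (iv), take $\Phi_\ell=1_{\{x>1-(\ell-1)\rho\}}$ and $\Phi'_\ell=1_{\{x>1-\ell\rho\}}$ for $\ell\in[1/\rho]$. These functions are nondecreasing and have variation at most $1$. Both classes therefore have sweeps of order $0$, and Theorem 2 applies. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** Compositions of $\beta$-Hölder functions are $\beta$-Hölder when $\beta\ge1$. The upper bound in (ii) thus follows from Theorem 3 with $p=q=\infty$.

Let $\beta=1$. The class is uniformly Lipschitz, so Assumption 1 holds with $\alpha=1$. Lemma 2(a) applies with $s=1$ and $p=\infty$.

We next bound the entropy of $Z$. If a tree computes $f$, then the same tree computes $\rho^{-1}(f(a+\rho x)-f(a))$ once each node $G$ is replaced by
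$$v\mapsto\rho^{-1}\big(G(v_0+\rho v)-G(v_0)\big).$$
Here $v_0$ is the input of that node at the point $a$. The new nodes are $B$-Lipschitz, vanish at the origin, and receive inputs in a fixed bounded cube. Such functions have sup-norm entropy $O(\epsilon^{-M})$ [13].

There are finitely many labelled trees, and errors at the nodes propagate with a bounded factor. Each $h\in Z$ is a difference of two rescaled functions plus the constant $h(0)\in[0,C_1]$. Hence $Z$ has entropy $O(\epsilon^{-M})$.

By Lemma 3, we may apply Lemma 4 with $b=1$, $u=M+2$ and $\gamma=1/d$. Then $\theta=d-M>0$, and the value of $\kappa$ is the one in the theorem.

**Sweeps.** Let $\chi:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Put $\eta_0=0$ and $\eta_j(v)=\chi(v/\rho-j)$ for $j\ge1$. For $z\in[1/\rho]^d$, define $G_{z,0}=1$ and
$$G_{z,i}(x)=\chi\Big(\big\|\big(x^{(j)}/\rho-z_j+\tfrac12\big)_{j\le i}\big\|\Big),\qquad i\in[d],$$
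where the norm is either the Euclidean or the maximum norm. Set
$$\Phi_z=\sum_{i=1}^dG_{z,i-1}\,\eta_{z_i-1}(x^{(i)}),\qquad\Phi_z'=\Phi_z+G_{z,d}.$$

We have $G_{z,i}\le G_{z,i-1}$. Where $G_{z,i}>0$, we also have $\eta_{z_i}(x^{(i)})=1$ and $\eta_{z_i-1}(x^{(i)})=0$. Since $\eta_j$ is nondecreasing in $j$,
$$G_{z,i-1}\,\eta_{z_i-1}(x^{(i)})+G_{z,i}\le G_{z,i-1}\,\eta_{z_i}(x^{(i)})\le G_{z,i-1}.$$
Applying this successively with the indices $d,d-1,\dots,i$ gives
$$\Phi'_z\le\sum_{j<i}G_{z,j-1}\,\eta_{z_j-1}(x^{(j)})+G_{z,i-1}\,\eta_{z_i}(x^{(i)}).$$
Taking $i=1$ shows that $\Phi'_z\le1$. If $z$ precedes $z'$ lexicographically, taking $i$ to be the first index where they differ shows that $\Phi'_z\le\Phi_{z'}$. The increment $G_{z,d}$ is supported in the dyadic cube indexed by $z$, and it equals $1$ on a cube of side $\rho/(4\sqrt d)$. We have therefore constructed a sweep.

With the maximum norm, each summand of $\rho\Phi'_z$ is a bivariate function, with bounded Lipschitz norm, of one coordinate and of a maximum of terms $|x^{(j)}-\rho(z_j-\frac12)|$.

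With the Euclidean norm, each summand of $\rho^{2\beta}\Phi'_z$ has the form
$$\rho^{2\beta}\,\chi\big(\sqrt{U_+}/\rho\big)\,\eta_j(v),$$
possibly with one factor absent. Here $v$ is a coordinate and $U$ is a sum of squared shifted coordinates. This function of $(U,v)$ is smooth, because $\chi$ is constant near $0$. Its derivatives of order $k$ are $O(\rho^{2\beta-2k})$, so its $\beta$-Hölder norm is bounded.

Sums, maxima and minima of $O(d)$ terms are computed by binary trees of depth $O(\log d)$. A convex combination costs one more node. All inputs are bounded, so smooth cutoffs make the nodes globally bounded. Hence $\mathcal H_1$ has sweeps of order $1$, and $\mathcal H_\beta$ has sweeps of order $2\beta$. Theorem 2 now gives all the lower bounds except the first one in (i).

**The sharp lower bound.** Let $k$ be a power of two, $m=k^{d-M}$ and $\rho=w=1/m$. Stack $m$ copies of the maximum-norm sweep as in Section A.3, and label the copies by $v\in[k]^{d-M}$.

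Split each core into $k^d$ cubes of side $\delta=4^{-d}\rho/k$. Write them as $S\times\prod_{j>M}I_{v,j}$, where $S$ ranges over $k^M$ cubes in the first $M$ coordinates and the $I_{v,j}$ are intervals. Set $\epsilon=\delta/8$. For a layer $(f,f')$ in copy $v$, let $\Xi$ consist of the functions
$$\frac{f+f'}2+2\epsilon\min\Big\{\sum_Sa_S\,\phi_{S,4}(x^{(1)},\dots,x^{(M)}),\ \min_{j>M}\phi_{I_{v,j},4}(x^{(j)})\Big\},\qquad a_S\in\{0,1\}.$$
After multiplication by $2\epsilon$, each function entering the minima has bounded Lipschitz norm and depends on at most $M$ variables. The resulting sequences are thus admissible for large $l$ and $B$.

Changing $a_S$ affects only the cube $S\times\prod_{j>M}I_{v,j}$. On the concentric cube with half the side, the perturbation equals $2\epsilon a_S$. Since $m\asymp\delta^{-(d-M)/(d-M+1)}$, the divergence caused by this change is at most $Cnm\delta^{d+2}\asymp n\delta^\kappa$.

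Choose $k$ so that $\delta\asymp n^{-1/\kappa}$ and this divergence is at most $1/2$. Every test for $a_S$ then errs with probability at least $1/4$. As $v$ and $S$ vary, the concentric cubes fill a fraction $2^{-d}$ of every core. Lemma 5 gives $R_n(\mathcal H_1)\gtrsim\epsilon^2\asymp n^{-2/\kappa}$. ∎

### A.6 Auxiliary Lemmas

In Lemmas 1–4, we take $\log n\le N\le n$, $1\le m\le n$ and $\tau^2=(\log n)/N$. The members of $Z$ take values in $[0,C_1]$, and estimators are truncated to this interval. The observed Poisson process is denoted by $\Pi$.

**Lemma 1.** *Let $u>2$. Suppose that $\mathbb E\,|\{|\widehat h-h|>\epsilon\}|\le W\epsilon^{-u}$ for all $\epsilon>0$ and $h\in Z$. Then $\Psi(N,m)\lesssim(mW)^{1/u}$.*

*Proof.* Integrating the tail gives $\mathbb E\int((\widehat h-h)^2-\lambda)_+\le\frac2{u-2}W\lambda^{1-u/2}$. Take $\lambda=(mW)^{2/u}$. ∎

An exceptional event of probability $n^{-3}$ adds at most $C_1/n$ to $\Psi$. Every bound in Lemmas 2 and 3 is at least $n^{-1/2}$, so such events can be ignored there.

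**Lemma 2.** *Suppose that $\sup_{h\in Z}|h|_{s,p,\infty}<\infty$, where $s>d/p$. Let $\sigma=s/d$, $\gamma=\sigma-1/p$ and $u^*=p(2\sigma+1)$. Then:*

*(a) $\Psi(N,m)\lesssim\tau^{2\gamma/(2\gamma+1)}$;*

*(b) if $p<\infty$, then $\Psi(N,m)\lesssim(m\tau^{2p\sigma})^{1/u^*}$;*

*(c) if $\max\{p,2\}<u<u^*<\infty$, then $\Psi(N,m)\lesssim m^{1/u}N^{-\sigma/(2\sigma+1)}$.*

*Proof.* We use an orthonormal wavelet basis $(\varphi_{jk})_{j\ge0}$ of $L_2(\mathcal X)$ with the following standard properties [3, Chapters 2–3]. Level $j$ has $O(2^{jd})$ elements, each of size $O(2^{jd/2})$ and with support of volume $O(2^{-jd})$. Moreover, for $1\le u\le\infty$ and for the coefficients $h_{jk}$ of any $h\in Z$,
$$\Big\|\sum_ka_k\varphi_{jk}\Big\|_u\le C2^{jd(1/2-1/u)}\|a\|_u,\qquad\|(h_{jk})_k\|_p\le C2^{-jd(\gamma+1/2)}.\tag{6}$$

Given numbers $i_j\ge1$, put $\lambda_j=A\sqrt{i_j/N}$ with $A$ large. If $2^{jd}i_j\le N$, estimate $h_{jk}$ by soft thresholding $N^{-1}\int\varphi_{jk}\,d\Pi$ at $\lambda_j$. Otherwise estimate it by $0$; in that case $|h_{jk}|\le C2^{-jd/2}\le\lambda_j$.

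On the thresholded levels, write $\zeta_{jk}=N^{-1}\int\varphi_{jk}\,d\Pi-h_{jk}$. On the other levels, set $\zeta_{jk}=0$. Soft thresholding is 1-Lipschitz, so the coefficient errors satisfy
$$|e_{jk}|\le\min\{|h_{jk}|,2\lambda_j\}+(|\zeta_{jk}|-\lambda_j)_+ .\tag{7}$$
Bernstein's inequality for Poisson processes gives
$$\mathbb P\big(\sqrt N|\zeta_{jk}|>z\big)\le2e^{-cz\sqrt{i_j}},\qquad z\ge\sqrt{i_j}.\tag{8}$$

For (a) and (b), take $i_j=\log n$. By (8), with probability at least $1-n^{-3}$ the last term in (7) vanishes for all $j,k$. Given $\epsilon>0$, let $j_*$ be the least $j\ge0$ with $2^{jd/2}\tau>c'\epsilon$, where $c'$ is small. The levels below $j_*$ contribute at most $\epsilon/2$ to the error at any point. By (6) and (7), the contribution $H$ of the remaining levels satisfies
$$\|H\|_\infty\le C2^{-j_*d\gamma}\le C(\tau/\epsilon)^{2\gamma},\qquad\|H\|_p\le C2^{-j_*d\sigma}\le C(\tau/\epsilon)^{2\sigma}.$$
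The first bound, with $\epsilon=\tau^{2\gamma/(2\gamma+1)}$, gives $\|\widehat h-h\|_\infty\lesssim\epsilon$ and proves (a). The second bound and Markov's inequality give $|\{|\widehat h-h|>\epsilon\}|\le C\tau^{2p\sigma}\epsilon^{-u^*}$. Since $u^*>2$, Lemma 1 proves (b).

For (c), choose $j_0$ with $2^{j_0d}\asymp N^{1/(2\sigma+1)}$, and take $i_j=\max\{j-j_0,1\}$. Put $\delta=N^{-\sigma/(2\sigma+1)}$ and $H_j=\sum_ke_{jk}\varphi_{jk}$. By (8),
$$\mathbb E(|\zeta_{jk}|-\lambda_j)_+^u\le CN^{-u/2}e^{-cAi_j}.$$
For $j\le j_0$, it follows that $\mathbb E\|H_j\|_u^u\le C(2^{jd}/N)^{u/2}$. For $j=j_0+i$ with $i\ge1$, use $\min\{|h_{jk}|,2\lambda_j\}^u\le(2\lambda_j)^{u-p}|h_{jk}|^p$ together with (6) to obtain
$$\mathbb E\|H_j\|_u^u\le C\delta^u\Big(i^{(u-p)/2}\,2^{-id(u^*-u)/2}+2^{idu/2}e^{-cAi}\Big).$$
For large $A$, the $u$th roots of these bounds sum to $O(\delta)$. Minkowski's inequality gives $\mathbb E\|\widehat h-h\|_u^u\lesssim\delta^u$. Markov's inequality and Lemma 1 finish the proof. ∎

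**Lemma 3.** *Suppose that, for every $\epsilon\le1$, the set $Z$ has a sup-norm $\epsilon$-net of log-cardinality $O(\epsilon^{-M})$. Then $\Psi(N,m)\lesssim(m\tau^2)^{1/(M+2)}$.*

*Proof.* For each dyadic $\epsilon\in[1/n,1]$, fix such a net. Consider the sets $E=\{g-g'>4\epsilon\}$, with $g,g'$ in the net. By Bernstein's inequality and a union bound, with probability at least $1-n^{-3}$ we have, for all these $\epsilon$ and $E$,
$$\Big|\frac{\Pi(E)}N-\int_Eh\Big|<C\Big(\sqrt{|E|\,\tau^2\epsilon^{-M}}+\tau^2\epsilon^{-M}\Big).$$
Let $\widehat h$ be the first element of a countable dense subset of $Z$ that satisfies these finitely many strict inequalities, or $0$ if there is none. Such an element exists on the event above.

Let $g$ and $g'$ be net points within $\epsilon$ of $\widehat h$ and $h$, respectively. The corresponding set satisfies
$$\{\widehat h-h>6\epsilon\}\subset E\subset\{\widehat h-h>2\epsilon\}.$$
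Subtracting the inequalities for $\widehat h$ and $h$ gives $\epsilon|E|\le C(\sqrt{|E|\tau^2\epsilon^{-M}}+\tau^2\epsilon^{-M})$. Hence $|E|\lesssim\tau^2\epsilon^{-M-2}$. The opposite sign is handled in the same way.

After increasing the constant, $|\{|\widehat h-h|>\epsilon\}|\le C\tau^2\epsilon^{-M-2}$ holds for every $\epsilon>0$, since it is trivial for $\epsilon\le12/n$ and for $\epsilon\ge C_1$. Now apply Lemma 1. ∎

**Lemma 4.** *Under Assumption 1, suppose that for some $b,u>0$,*
$$\Psi(N,m)\lesssim\min\big\{(m\tau^{2b})^{1/u},\ \tau^{2\gamma/(2\gamma+1)}\big\}.$$
*Put $\theta=1-u+b(1+1/\gamma)$ and $\kappa=1+1/\gamma+1/(b+\theta)$. If $\theta>0$, then $R_n(K)\lesssim(\log n/n)^{2/\kappa}$. If $\theta=0$, the same holds with an additional factor $\log^2n$.*

*Proof.* Let $\nu=n/\log n$. At the level with $m_j=m$, we have $\tau^2\asymp m^{1+1/\gamma}/\nu$. The corresponding term in Theorem 1 is therefore at most a constant times
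$$\min\big\{(m^\theta\nu^{-b})^{1/u},\ (m\nu)^{-\gamma/(2\gamma+1)}\big\}.$$
If $\theta>0$, the first expression increases geometrically in $j$ and the second decreases geometrically. The sum is then bounded by a constant times their common value $\epsilon$ at the crossing point. Eliminating $m$ gives
$$\epsilon^{\,u+\theta(2+1/\gamma)}=\nu^{-(b+\theta)}.$$
Since $u+\theta(2+1/\gamma)=\kappa(b+\theta)$, we find $\epsilon=\nu^{-1/\kappa}$.

If $\theta=0$, there are $O(\log n)$ terms, each at most $C\nu^{-b/u}=C\nu^{-1/\kappa}$. In both cases the remainder in Theorem 1 is smaller, because $\kappa>1+1/\gamma$. ∎

**Lemma 5.** *Let $f_1\le f_1'\le\dots\le f_L\le f_L'$, and let $\Xi_\ell$ be a finite set of functions between $f_\ell$ and $f'_\ell$. Suppose that $f_1,\xi_1,f_1',\dots,f_L,\xi_L,f_L'$ is admissible for every choice of $\xi_\ell\in\Xi_\ell$.*

*In the $\ell$th layer experiment, $\xi$ is uniform on $\Xi_\ell$, and one observes independent Poisson processes with intensities $2n(\xi-f_\ell)$ and $2n(f'_\ell-\xi)$. For a given $\epsilon>0$, let $p_\ell(x)$ be the least probability, over estimators $\widehat a$ in this experiment, that $|\widehat a-\xi(x)|\ge\epsilon$. Then*
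$$R_n(K)\ge\frac{\epsilon^2}2\int_{\mathcal X}\min\Big\{1,\sum_{\ell=1}^Lp_\ell(x)\Big\}\,dx-e^{-n/4}.$$

*Suppose also that two members of $\Xi_\ell$ differ only on a set $E$, on which $f'_\ell-f_\ell=w$ and both are within $2\epsilon\le w/4$ of $(f_\ell+f_\ell')/2$. Then the Kullback–Leibler divergence between their laws in the layer experiment is at most $Cn\epsilon^2|E|/w$.*

*Proof.* Replace the sample size by a Poisson$(2n)$ variable. This variable is less than $n$ with probability at most $e^{-n/4}$, so the minimax risk increases by at most that amount.

Draw the $\xi_\ell$ independently, and let $F^*$ correspond to the resulting sequence. Group the observations by the interval between consecutive thresholds that contains the response. Within an interval, the response is uniform and carries no further information. The two intervals adjacent to the threshold of $\xi_\ell$ give the $\ell$th layer experiment. The laws of all other groups do not involve any $\xi_\ell$. The layers are therefore independent, and the posterior is a product.

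Fix $x$, and let $S_\ell$ be the largest posterior probability that $\xi_\ell(x)$ lies in an open interval of length $2\epsilon$. The variables $S_\ell$ are independent, with means $1-p_\ell(x)$. Given the data, any estimator is within distance less than $\epsilon$ of all the $\xi_\ell(x)$ with probability at most $\prod_\ell S_\ell$. Consequently,
$$\mathbb P\Big(\sup_t|\widehat F(t\mid x)-F^*(t\mid x)|\ge\epsilon\Big)\ge1-\prod_\ell\big(1-p_\ell(x)\big)\ge\frac12\min\Big\{1,\sum_\ell p_\ell(x)\Big\}.$$
Integrating over $x$ proves the first claim.

The divergence between Poisson processes with intensities $\mu$ and $\mu'$ is at most $\int(\mu-\mu')^2/\mu'$. On $E$, the intensities are at least $nw/2$ and differ by at most $8n\epsilon$. This proves the second claim. ∎
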